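\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sfat}{\mathsf{sfat}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\prev}{\mathsf{prev}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Anc}{\mathsf{Anc}}
\newcommand{\err}{\mathsf{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}

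\title{Online learning does not imply quantum stability\\ at polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is \emph{stable}, in the sense of Arunachalam, Quek and Smolin, if with probability at least $\eta$ its output lies in a small sup-norm ball around one accurate hypothesis. They showed that a class of quantum states, or of real-valued functions, with sequential fat-shattering dimension $d$ has a stable learner for which the sample size $T$ and $1/\eta$ are exponential in $d$. They asked whether this can be improved along the lines of the Boolean case, where $T+\ln(1/\eta)$ can be made polynomial in $d$.

\vspace{2mm}
We show that no polynomial bound holds. For every fixed scale $\zeta$ and all large $d$, we construct a finite class of dimension at most $d$ at scale $\zeta$ for which every stable learner, with radius and accuracy $1/8$ and loss $1/10$, satisfies
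\[
T+\ln(1/\eta)\ \geq\ d^{\,\Omega(\log d/\log\log d)}.
\]
This holds for improper learners with exact labels, and the bound stays superpolynomial whenever $\zeta=d^{-o(1)}$. The class is realized by product states under single-qubit Pauli measurements, with the dimension taken relative to those measurements. In the other direction, we give a stable learner for countable classes whose cost is polynomial in $d$ and the fat-shattering dimension at scale $\Theta(1/d)$. As an application, for countable classes of dimension at most $d\gamma^{-q}$ at all scales $\gamma\geq d^{-2}$, where $q\geq5$ is an integer and $d$ is large in terms of $q$, the worst-case cost of stability is $d^{\Theta(q)}$.
\end{abstract}

\newpage
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
A full description of an $n$-qubit state has exponentially many parameters, but predicting the outcomes of measurements on the state is much cheaper. For constant accuracy, $O(n)$ examples suffice in the PAC model~\cite{Aar07}, and $O(n)$ mistakes suffice in the online model~\cite{ACH18}. Neither model makes the hypothesis reproducible. Two runs of a learner can both be accurate and still disagree completely on some measurement.

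Arunachalam, Quek and Smolin~\cite{AQS21} introduced \emph{quantum stability} to capture reproducibility. They placed it at the end of a chain of implications that starts at pure private learning and passes through one-way communication and online learning. The last link, from online learning to stability, is the only one with an exponential overhead. In this paper we show that this link cannot be made polynomial.

\subsection{Background: online learning and stability}
A class of states and a set $\X$ of two-outcome measurements define a class $\Cc$ of functions $E\mapsto\Tr(E\rho)$ from $\X$ to $[0,1]$. Like~\cite{AQS21}, we work with general real-valued classes and translate to states at the end.

\vspace{1mm}
\noindent\textbf{Online learning.} An online learner predicts the value of the target at adversarially chosen points and is told an approximation of the value after each prediction. The relevant parameter is the sequential fat-shattering dimension $\sfat_\zeta(\Cc)$~\cite{RST15}. With feedback of precision $\zeta$, a learner needs to make at most $\sfat_{2\zeta}(\Cc)$ errors larger than $O(\zeta)$~\cite{AQS21}.

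\vspace{1mm}
\noindent\textbf{Stability.} A learner that takes $T$ random examples is $(T,\eta,r,\alpha)$-\emph{stable} if, for every target and every distribution, there is a function $f$ with two properties. First, $f$ is within $r$ of the target outside a set of probability $\alpha$. Second, with probability at least $\eta$, the output is within $r$ of $f$ at \emph{every} point of $\X$. For $d=\sfat_{2\zeta}(\Cc)$, the learner of~\cite{AQS21} has $r=12\zeta$, $T=\zeta^{-O(d)}/\alpha$ and $\eta=\zeta^{O(d)}$. We call $T+\ln(1/\eta)$ the \emph{cost} of a stable learner. A learner of polynomial cost may thus succeed with exponentially small probability.

\vspace{1mm}
\noindent\textbf{The Boolean case.} For Boolean classes of Littlestone dimension $d$, the first stable learner also used exponentially many examples or more~\cite{BLM20}. Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM21} then showed how to use $\mathrm{poly}(d)$ examples to produce a list of $2^{\mathrm{poly}(d)}$ hypotheses that contains a fixed accurate one with probability $\Omega(1/d)$ (see also~\cite{HM25}). A random member of the list is a stable learner of polynomial cost. The second open question of~\cite{AQS21} asks whether their bounds can be improved in this manner. We study the following form of it.
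\begin{center}
\emph{Is the cost of stability polynomial in the sequential fat-shattering dimension?}
\end{center}

\subsection{Overview of main results}
The answer is no. It remains no if the dimension is measured at a scale far below the radius that the learner has to achieve.

\begin{result}[Corollary~\ref{cor:single}]\label{res:lower}
There is an absolute constant $c_0>0$ such that, for all $\zeta\in(0,1/2]$ and $d\geq\zeta^{-1/c_0}$, some finite class $\Cc$ has $\sfat_\zeta(\Cc)\leq d$ while every $(T,\eta,\frac18,\frac1{10})$-stable learner for $\Cc$ satisfies
\[
T+\ln(1/\eta)\ \geq\ d^{\,c_0\ln d/\ln(\zeta^{-1}\ln d)}.
\]
\end{result}

The learner may be improper, randomized and computationally unbounded, and it receives exact labels. The obstruction is therefore not caused by imprecise feedback. The bound is superpolynomial at all scales $\zeta=d^{-o(1)}$. Our second result shows that a polynomial bound returns when the scale is polynomially small.

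\begin{result}[Theorem~\ref{thm:upper}]\label{res:upper}
Let $\Cc$ be a countable class with $\sfat_{1/56}(\Cc)\leq d$, where $d\geq2$. Then $\Cc$ has a $(T,0.99,\frac18,\frac1{10})$-stable learner with
\[
T=O\big((1+\fat_{c/d}(\Cc))\,d^2\log d\big),
\]
where $c>0$ is an absolute constant.
\end{result}

The two bounds meet for classes whose dimension grows polynomially in the inverse scale.

\begin{result}[Corollary~\ref{cor:growth}]
Let $q\geq5$ be an integer and let $d$ be large in terms of $q$. Among countable classes with $\sfat_\gamma(\Cc)\leq d\gamma^{-q}$ for all $\gamma\in[d^{-2},1]$, the worst-case cost of stability with $r=1/8$ and $\alpha=1/10$ is $d^{\Theta(q)}$.
\end{result}

At constant accuracy, the mistake bound of such a class is linear in $d$ for each fixed $q$. For stability, the growth exponent $q$ moves into the exponent of $d$.

\subsection{Proof techniques}

\paragraph{1. A point on which two samples must disagree.}
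Let $B,B'$ be independent samples of size about $m$ from one distribution. Suppose we can find a point $x$ that, given $B$, looks like a fresh example with label $1$, and given $B'$, looks like a fresh example with label $0$. An accurate learner then produces two hypotheses that are far apart at $x$. We arrange this in a finite graph whose cliques support the hard distributions. The graph is glued together from small pieces with the help of Otto's acyclic groups~\cite{Ott12}, so it has no short induced cycles other than triangles. One of the pieces contains a sampler, which makes the argument work for $\eta$ as small as $e^{-\Omega(m)}$.

\paragraph{2. Random shortest paths give small dimension.}
The first step prescribes each concept only on a clique. The main task is to extend the concepts to the whole graph while keeping the dimension far below $m$. We give each vertex an independent random weight, distributed roughly as the $p$-th root of a uniform variable. To evaluate the concept of a vertex $u$ at a point $x$, we follow the cheapest path from $u$ to $x$, read a sign off its last edge, discount by the cost of the path, and average over the weights.

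Two effects compete. All weights are at least about $m^{-1/p}$, so the relevant paths have about $m^{1/p}$ vertices. On the other hand, a cheapest path usually survives a relative change of $\gamma/p$ in the weight of the vertex where it crosses a separator. This leaves about $(p/\gamma)^p$ vertices per separator that have to be known precisely. The resulting dimension is $(p/\gamma)^{O(p)}m^{O(1/p)}$, and Result~\ref{res:lower} follows by balancing the two factors.

\paragraph{3. A smooth standard optimal algorithm.}
For Result~\ref{res:upper} we replace the dimension in Littlestone's algorithm~\cite{Lit88} by a weighted count of the leaves of a shattered tree. The resulting hypothesis is a Lipschitz function of the empirical losses, with constant $O(d)$. Uniform convergence to precision about $1/d$ then gives stability.

\paragraph{Comparison to prior work.}
Stability in a sup-norm ball also appears in the work of Jung, Kim and Tewari~\cite{JKT20}, and under the name \emph{weak stability} in that of Golowich~\cite{Gol21}. These works prove upper bounds. The negative result of~\cite{AQS21} concerns a particular way of passing from stability to privacy, and does not bound the cost of stability itself. We know of no earlier superpolynomial lower bound on this cost in terms of $\sfat$. It matters that agreement is required at all points at once: for Boolean classes, agreement at any one fixed point costs a number of examples linear in the VC dimension~\cite{HIY25}.

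The closest lower bound is that of Moran, Shlimovich and Yan~\cite{MSY26}. They use cliques in random graphs to build partial and multiclass classes of constant Littlestone dimension that are not privately learnable, and their proof also uses two samples that force opposite labels at one vertex. A total real-valued class of constant dimension has a stable learner by~\cite{AQS21}, so in our setting the separation has to be quantitative. The difficulty lies in filling in the undefined values, which is the second step above.

Several ingredients are borrowed. Our gluing adapts the products with acyclic groups from~\cite{Ott12}. The light vertices of Section~\ref{sec:sketch} are modelled on Cohen's least-element lists~\cite{Coh97}, and the perturbation estimates follow the proof of the isolation lemma~\cite{MVV87}. The passage from short descriptions to a dimension bound uses experts as in~\cite{BPS09,RST15}. The upper bound shares with~\cite{GGKM21,Gol21} the idea of trading loss against dimension, and with~\cite{FHMM23} the use of unbalanced shattered trees.

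\paragraph{Open questions.}
\begin{enumerate}
\item Result~\ref{res:lower} is quasi-polynomial, and we do not prove a matching upper bound at a single fixed scale. What is the true cost there?
\item Our classes are finite but enormous. How small can a separating class be?
\item We measure the dimension relative to a given set of measurements. What is the cost of stability in terms of the dimension relative to all measurements?
\end{enumerate}

\section{Preliminaries}

\paragraph{Notation.}
Domains $\X$ and classes $\Cc\subseteq[0,1]^\X$ are countable, and graphs are finite. We write $z_+=\max\{z,0\}$, $\min\emptyset=\infty$ and
\[
\Loss_D(h,c,r)=\Pr_{x\sim D}\big[|h(x)-c(x)|>r\big].
\]

\subsection{Learning models}

\begin{definition}[Stable learner]
A randomized algorithm $\A:(\X\times[0,1])^T\to[0,1]^\X$ is a \emph{$(T,\eta,r,\alpha)$-stable learner} for $\Cc$ if, for every $c\in\Cc$ and every distribution $D$ on $\X$, there is an $f:\X\to[0,1]$ with
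\[
\Pr\big[\|\A(S)-f\|_\infty\leq r\big]\geq\eta\qquad\text{and}\qquad\Loss_D(f,c,r)\leq\alpha .
\]
Here $S$ consists of $T$ independent examples $(x,c(x))$ with $x\sim D$.
\end{definition}

\begin{definition}[Sequential fat-shattering dimension]
A tree of depth $d$ assigns to each $s\in\{\pm1\}^d$ and $k\in[d]$ a point $x_k(s)$ and a threshold $b_k(s)$, both depending only on $s_1,\ldots,s_{k-1}$. It is \emph{$\gamma$-shattered} by $\Cc$ if for every $s$ some $c\in\Cc$ satisfies $s_k\,(c(x_k(s))-b_k(s))\geq\gamma$ for all $k$. The largest such depth is $\sfat_\gamma(\Cc)$. Allowing only trees that do not depend on $s$ gives $\fat_\gamma(\Cc)\leq\sfat_\gamma(\Cc)$.
\end{definition}

\subsection{Other tools}

\subsubsection{Chordal graphs}
A \emph{hole} is an induced cycle of length at least $4$, and a graph without holes is \emph{chordal}. Every chordal graph has a \emph{clique tree}~\cite{Gav74}. This is a tree whose nodes correspond to the maximal cliques, called \emph{bags}, such that the bags containing any given vertex form a subtree. The intersection of two adjacent bags $Q,Q'$ meets every path from a vertex in a bag on one side of that tree edge to a vertex in a bag on the other side. In particular, it separates the non-empty sets $Q\setminus Q'$ and $Q'\setminus Q$.

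\subsubsection{Acyclic groups}
Let $\Gamma$ be a group generated by a set $E$ of involutions. For $\alpha\subseteq E$, let $\Gamma_\alpha$ be the subgroup generated by $\alpha$. By a \emph{coset} we mean a set $g\Gamma_\alpha$. A \emph{coset cycle} of length $k\geq2$ is a sequence $(g_t,\alpha_t)_{t\in\mathbb{Z}_k}$ such that, for all $t$,
\[
g_{t+1}\in g_t\Gamma_{\alpha_t}\qquad\text{and}\qquad g_t\Gamma_{\alpha_{t-1}\cap\alpha_t}\cap g_{t+1}\Gamma_{\alpha_t\cap\alpha_{t+1}}=\emptyset .
\]

\begin{theorem}[Otto~\cite{Ott12}; see also~\cite{Ott18}]\label{thm:otto}
Let $N\geq2$, and assign to each element of a finite set $E$ an involutive permutation of a finite set $\Theta$. There is a finite group $\Gamma$, generated by $E$ as a set of distinct non-trivial involutions, such that the assignment extends to a right action of $\Gamma$ on $\Theta$ and $\Gamma$ has no coset cycle of length at most $N$.
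\end{theorem}

We use three standard consequences.

\begin{lemma}\label{lem:cosets}
Suppose $\Gamma$ is finite and has no coset cycle of length at most $N$, where $N\geq4$. Then:
\begin{enumerate}[(i)]
\item $\Gamma_\alpha\cap\Gamma_{\alpha'}=\Gamma_{\alpha\cap\alpha'}$ for all $\alpha,\alpha'\subseteq E$;
\item pairwise intersecting cosets have a common element;
\item the intersection graph of a family of cosets has no hole of length at most $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
An element $g\in(\Gamma_\alpha\cap\Gamma_{\alpha'})\setminus\Gamma_{\alpha\cap\alpha'}$ would give the coset cycle $(1,\alpha),(g,\alpha')$. This proves (i). Now let $(C_t)_{t\in\mathbb Z_k}$ be cosets, with $3\leq k\leq N$, such that any two consecutive ones meet and no three consecutive ones have a common element. Choosing $g_t\in C_{t-1}\cap C_t$ gives a coset cycle, which is impossible. This proves (iii), and (ii) for three cosets. For more cosets, replace two of them by their intersection and use induction. The intersection is a coset by (i), and it meets each of the others by the case of three.
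\end{proof}

\subsubsection{Uniform convergence}
Mendelson and Vershynin~\cite{MV03} proved that there are absolute constants $K_1,c_1>0$ such that, for every probability measure $\mu$ and $t\in(0,1)$, the class $\Cc$ has a $t$-cover in $L_2(\mu)$ of size at most $(2/t)^{K_1\fat_{c_1t}(\Cc)}$. Take $t=\tau/8$ and let $\mu$ be the empirical measure. Symmetrization, Massart's lemma and McDiarmid's inequality then give the following well-known bound, with $c_2=c_1/8$.

\begin{lemma}\label{lem:uc}
Let $l:[0,1]^2\to[0,1]$ be continuous and $1$-Lipschitz in its first argument, and let $\tau,\beta\in(0,1/2]$. For every distribution of pairs $(x,y)$, a sample of size
\[
O\Big(\frac{\fat_{c_2\tau}(\Cc)\ln(1/\tau)+\ln(1/\beta)}{\tau^2}\Big)
\]
has the following property with probability at least $1-\beta$. For all $c\in\Cc$, the empirical mean of $l(c(x),y)$ is within $\tau$ of its expectation.
\end{lemma}

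\section{Tame graphs imply online learnability}\label{sec:dimension}
In this section we attach a concept class to a signed graph and bound its dimension.

\begin{definition}[Tame signed graph]
A \emph{signed graph} is a graph with a sign $\sigma(x,w)\in\{\pm1\}$ for each \emph{ordered} pair of adjacent vertices. A vertex $x$ of a clique $Q$ is \emph{mixed in $Q$} if $\sigma(x,\cdot)$ is not constant on $Q\setminus\{x\}$. A signed graph is \emph{$(M,N)$-tame} if:
\begin{enumerate}[(G1)]
\item it has no hole of length at most $N$;
\item any two distinct non-adjacent vertices have at most $M$ common neighbours;
\item every clique has at most one mixed vertex.
\end{enumerate}
\end{definition}

All three properties pass to induced subgraphs.

\subsection{The concept class}
Fix integers $p\geq1$ and $M\geq2$, and put $\delta=M^{-1/p}$ and $\ell=\lceil2/\delta\rceil$. Give each vertex $v$ of a signed graph $G$ the weight
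\[
\omega(v)=\delta+U_v^{1/p}\in[\delta,2],
\]
where the $U_v$ are independent and uniform in $[0,1]$. Almost surely, distinct sets of vertices have distinct total weights, and we assume this throughout.

The \emph{cost} of a walk is the total weight of its interior vertices. Let $\dist(u,x)$ be the least cost of a path from $u$ to $x$. A cheapest path is induced, hence determined by its vertex set, hence unique. We call it the \emph{geodesic}, and write $\prev(u,x)$ for the vertex that precedes $x$ on it. Define
\[
g_\omega(u,x)=\big(1-\dist(u,x)\big)_+\,\sigma\big(x,\prev(u,x)\big),\qquad c_u(x)=\frac{1+\Ex_\omega\,g_\omega(u,x)}2,
\]
where $g_\omega(u,x)=0$ if $x=u$ or if there is no path. The class is $\Cc_G=\{c_u:u\in V(G)\}$, on the domain $V(G)$. Adjacent vertices have distance $0$, so
\begin{equation}\label{eq:adjacent}
c_u(x)=\frac{1+\sigma(x,u)}2\qquad\text{whenever $x$ is adjacent to $u$.}
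\end{equation}

\begin{theorem}\label{thm:dimension}
There is an absolute constant $K_0$ with the following property. For all $p\geq1$, $M,W\geq2$ and $\gamma_0\in(0,1]$ there is an $N\geq4$ such that every $(M,N)$-tame signed graph $G$ with no clique larger than $W$ satisfies
\begin{equation}\label{eq:dimension}
\sfat_\gamma(\Cc_G)\leq(K_0p/\gamma)^{p+4}M^{6/p}\qquad\text{for all }\gamma\in[\gamma_0,1].
\end{equation}
\end{theorem}

We first treat chordal graphs, in two parts. We define sketches and observe that a prediction reads only a small part of a sketch. We then show that every concept has a short sketch. Theorem~\ref{thm:dimension} follows because a shattered tree lives in a small, and therefore chordal, subgraph.

\subsection{Sketches}
Let $H$ be a chordal signed graph satisfying (G2) and (G3). Fix an ordering of its vertices and a rooted clique tree. For a node $t$, let $Q_t$ be its bag and $S_t$ the intersection of $Q_t$ with the parent bag, with $S_t=\emptyset$ at the root. By (G2), $|S_t|\leq M$. Let $\tp(v)$ be the highest node whose bag contains $v$, and put $\Par(v)=S_{\tp(v)}$. The members of $\Par(v)$ are adjacent to $v$, and their tops are proper ancestors of $\tp(v)$. Define
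\[
\Anc_0(x)=\{x\},\qquad\Anc_{k+1}(x)=\Anc_k(x)\cup\bigcup_{v\in\Anc_k(x)}\Par(v),
\]
so that $|\Anc_k(x)|\leq(M+1)^k$. Given $\gamma\in(0,1]$, we use the parameters
\[
\eps=\frac{\gamma}{40p},\qquad\xi=\frac{\eps}{M^2},\qquad\lambda=\ln\frac{(M+1)^{\ell+1}}{\eps}.
\]

\begin{definition}[Sketch]
A \emph{sketch} stores values $\hat a(v)\in[0,4]$ for some vertices $v$, values $\hat F(t)\in[0,4]$ for some nodes $t$, and values $\hat g(x)\in[-1,1]$ for some vertices $x$. All stored values are multiples of $\xi$, and their number is the \emph{size} of the sketch. Given $\omega$, the values that are not stored are computed from the root downwards by
\[
\hat F(t)=\min_{z\in S_t}\hat a(z),\qquad\hat a(v)=\hat F(\tp(v))+\omega(v),\qquad\hat g(x)=\big(1-\hat F(\tp(x))\big)_+\,\sigma(x,\hat z).
\]
If $\hat F(\tp(x))$ is stored, $\hat z$ is the first vertex of $Q_{\tp(x)}\setminus\{x\}$. Otherwise $\hat z$ is the first minimizer of $\hat a$ on $\Par(x)$. If there is no such vertex, $\hat g(x)=0$.
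\end{definition}

\begin{lemma}[Locality]\label{lem:local}
For fixed $\omega$, the value $\hat g(x)$ depends only on what is stored at the vertices of $\Anc_\ell(x)$ and at their tops.
\end{lemma}

\begin{proof}
Let $z\in\Par(x)$. Unrolling the recursion expresses $\hat a(z)$ as a minimum over chains $z=v_1,v_2,\ldots$ with $v_{k+1}\in\Par(v_k)$, each stopped at the first stored value of $\hat a$ or $\hat F$. A chain contributes that value plus the weights of its vertices at which $\hat a$ is not stored. A chain with more than $\ell$ vertices contributes at least $\ell\delta\geq2$, and the other chains lie in $\Anc_\ell(x)$. So the stated entries determine $\min\{\hat a(z),1\}$ for all $z\in\Par(x)$. Together with the entries at $x$ and $\tp(x)$, these numbers determine $\hat g(x)$.
\end{proof}

\subsection{Every concept has a short sketch}\label{sec:sketch}

\begin{lemma}[Key lemma]\label{lem:key}
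There is an integer $n=O\big(\lambda(2/\eps)^{p+1}\delta^{-1}\ln M\big)$ such that, for every vertex $u$ of $H$, one can choose a sketch of size at most $n$, depending on $u$ and $\omega$, with
\[
\Ex_\omega\big|g_\omega(u,x)-\hat g(x)\big|\leq\gamma\qquad\text{for every vertex }x.
\]
\end{lemma}

\paragraph{Intuition.}
The downward recursion computes distances from $u$ correctly, except along the branch of the tree that leads to $u$. On that branch, consider a vertex that can be bypassed through a much lighter one. The recursion overestimates its distance by only a small fraction of its own weight, and such an error rarely changes a geodesic. Few vertices cannot be bypassed in this way, and we store their distances.

\begin{proof}
Put $a(u)=0$ and $a(v)=\dist(u,v)+\omega(v)$ for $v\neq u$. The finite values of $a$ are distinct. We repeatedly use the following observation.
\begin{itemize}
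\item[$(\ast)$] If $v\neq u$ and a set $Z$ of neighbours of $v$ meets every path from $u$ to $v$, then $\dist(u,v)=\min_{z\in Z}a(z)$. When this is finite, the minimizer is $\prev(u,v)$.
\end{itemize}
Indeed, $\dist(u,v)\leq a(z)$ for every neighbour $z$, with equality for $z=\prev(u,v)$. This vertex is the only neighbour of $v$ on the geodesic, so it lies in $Z$.

\paragraph{Step 1: the spine.}
Let $t_0=\tp(u),t_1,\ldots,t_L$ be the path to the root. Write $Q_i,S_i$ for $Q_{t_i},S_{t_i}$, and put $S_{-1}=\{u\}$. A \emph{spine vertex} is a member of some $Q_i$. The indices of the bags $Q_i$ containing a spine vertex $v$ form an interval $[\lo(v),\hi(v)]$, and $\tp(v)=t_{\hi(v)}$. For $0\leq i\leq L+1$ let
\[
F_i=\min_{z\in S_{i-1}}a(z),
\]
and let $z_i$ be the minimizer when $F_i$ is finite. Observation $(\ast)$ gives:
\begin{enumerate}[(a)]
\item If $v$ is not a spine vertex, then $\dist(u,v)=\min_{z\in\Par(v)}a(z)$, attained at $\prev(u,v)$ when finite.
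\item If $v\neq u$ is a spine vertex, then $\dist(u,v)=F_{\lo(v)}$, and $\prev(u,v)=z_{\lo(v)}$ when this is finite.
\end{enumerate}
A vertex $z\in S_i$ either lies in $S_{i-1}$ or has $a(z)=F_i+\omega(z)$. Hence $0=F_0\leq F_1\leq\cdots\leq F_{L+1}=\infty$.

Call $i$ \emph{critical} if $F_i\leq2$ and $F_{i+1}>F_i$. In that case $z_i\notin S_i$, so $\hi(z_i)=i$. If $F_i\leq2$ and $i$ is not critical, then $z_{i+1}=z_i$.

Every critical index belongs to the set $I=\{\hi(v):v\in\Anc_\ell(u)\}$, which does not depend on $\omega$. To see this, we show by induction on $k$ that $z_i\in\Anc_k(u)$ whenever $i$ is critical and $F_i\leq k\delta$. This is clear for $i=0$. For $i>0$, let $i'$ be the last index with $F_{i'}=F_{\lo(z_i)}=F_i-\omega(z_i)$. Then $i'$ is critical and $F_{i'}\leq(k-1)\delta$. Moreover $\lo(z_i)\leq i'<i=\hi(z_i)$, so $z_i\in S_{i'}=\Par(z_{i'})$.

\paragraph{Step 2: light vertices.}
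For each $i\in I$, list $S_i$ as $v_1,v_2,\ldots$ in a fixed order in which $\hi$ is non-increasing. Call $v_k$ \emph{light in $S_i$} if $U_{v_k}\leq\lambda(2/\eps)^p/k$. The expected number of light vertices in $S_i$ is at most $\mu=\lambda(2/\eps)^p(1+\ln M)$. Let $\mathcal E_1$ be the event that, for every $i\in I$,
\begin{itemize}
\item $S_i$ has at most $3\mu$ light vertices, and
\item $\min\{U_{v_1},\ldots,U_{v_k}\}\leq\lambda/k$ for every $1\leq k\leq|S_i|$.
\end{itemize}
For a given $i$, the first condition fails with probability at most $e^{-\mu}\leq e^{-\lambda}$ by the Chernoff bound, and the second with probability at most $Me^{-\lambda}$. So $\mathcal E_1$ fails with probability at most $(M+1)^{\ell+1}e^{-\lambda}=\eps$. If it fails we use the empty sketch.

For $0\leq j\leq\lceil2/(\eps\delta)\rceil$, let $i_j$ be the last index with $F_{i_j}\leq\min\{j\eps\delta,2\}$. It is critical, so $i_j\in I$. Let $R$ consist of $u$ and the vertices that are light in some $S_{i_j}$. On $\mathcal E_1$ we have $|R|=O(\mu/(\eps\delta))$.

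\begin{claim}\label{clm:bypass}
Assume $\mathcal E_1$. If $v\notin R$ is a spine vertex with $F_{\lo(v)}\leq2$, then
\[
F_{\hi(v)}\leq F_{\lo(v)}+2\eps\,\omega(v),
\]
and $v$ is none of the vertices $z_i$.
\end{claim}

\begin{proof}
Take the least $j$ with $F_{\lo(v)}\leq j\eps\delta$. Then $i_j\geq\lo(v)$ and $F_{i_j}\leq F_{\lo(v)}+\eps\delta\leq F_{\lo(v)}+\eps\omega(v)$. This proves the inequality if $\hi(v)\leq i_j$. Otherwise $v$ is some $v_k$ in the list of $S_{i_j}$, and it is not light. By $\mathcal E_1$, some $z\in\{v_1,\ldots,v_k\}$ has
\[
\omega(z)\leq\delta+(\lambda/k)^{1/p}\leq2(\lambda/k)^{1/p}\leq\eps\,\omega(v),
\]
where we used $\lambda/k\geq1/M$. Since $\lo(z)\leq i_j<\hi(v)\leq\hi(z)$, we have $z\in S_{\hi(v)-1}$. Therefore $F_{\hi(v)}\leq a(z)\leq F_{i_j}+\eps\omega(v)$, which proves the inequality. Finally, $v=z_i$ would imply $\hi(v)\geq i$ and $F_{\hi(v)}\geq F_i=F_{\lo(v)}+\omega(v)$, contradicting the inequality.
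\end{proof}

In particular, on $\mathcal E_1$ we have $z_i\in R$ whenever $F_i\leq2$. So there are at most $|R|$ critical indices.

\paragraph{Step 3: the sketch.}
On $\mathcal E_1$ we store:
\begin{itemize}
\item $\hat a(v)=a(v)$ for $v\in R$ (these values are at most $4$);
\item $\hat F(t_i)=F_i$ for critical $i$;
\item $\hat g(x)=g_\omega(u,x)$ for $x\in R$, and for each $x$ that is mixed in a bag $Q_i$ with $i$ critical.
\end{itemize}
By (G3) the size is at most $4|R|$, as required. We round all stored values towards zero to multiples of $\xi$. Rounding lowers each finite value of $\hat a$ and $\hat F$ by at most $\xi$. In the rest of the proof, $\hat a$ and $\hat F$ denote the values \emph{before} rounding.

By (a), (b) and induction from the root, $\hat a(v)\geq a(v)$ for all $v$ and $\hat F(t_i)\geq F_i$ for all $i$. Hence
\begin{equation}\label{eq:over}
\hat F(\tp(x))\geq\dist(u,x)\qquad\text{for all }x\neq u.
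\end{equation}
We also have
\begin{equation}\label{eq:exact}
\hat F(t_i)=F_i\qquad\text{whenever }F_i\leq2,
\end{equation}
because either $i$ is critical or the stored vertex $z_i$ lies in $S_i$. Write $\err(v)=\hat a(v)-a(v)\geq0$.

\paragraph{Step 4: two more events.}
Fix $x$. Let $\mathcal E_2$ be the event that the finite values of $a$ at distinct vertices of $\Par(x)$ differ by more than $\xi$. Suppose $0\leq a(z)-a(z')\leq\xi$ with $z\neq z'$. Then $z\neq u$, and the geodesic to $z'$ avoids $z$. So $\omega(z)$ lies in an interval of length $\xi$ determined by $\dist(u,z)$ and by the value of $a(z')$ in the graph $H-z$. Neither depends on $\omega(z)$, whose density is at most $p$. Thus $\mathcal E_2$ fails with probability at most $M^2p\xi=p\eps$.

Suppose $x$ is not a spine vertex. Let $t'$ be the highest node outside $\{t_0,\ldots,t_L\}$ on the path from $\tp(x)$ to the root. Let $\mathcal E_3$ be the following event: for every $w\in S_{t'}\setminus\{u\}$ on the geodesic from $u$ to $x$, every path from $u$ to $x$ that avoids $w$ costs more than $\dist(u,x)+3\eps\omega(w)$. If $x$ is a spine vertex, let $\mathcal E_3$ be the sure event.

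Consider a vertex $w\in S_{t'}\setminus\{u\}$ that lies on some path from $u$ to $x$. Let $\theta_w$ be the least cost of such a path avoiding $w$, minus the least cost of such a path through $w$ with $\omega(w)$ left out. Then $\theta_w$ is independent of $\omega(w)$, and $w$ is on the geodesic exactly when $\omega(w)<\theta_w$. The vertex $w$ violates $\mathcal E_3$ only if $\theta_w/(1+3\eps)\leq\omega(w)<\theta_w$. The distribution function of a weight is $\Phi(\theta)=(\theta-\delta)^p$ on $[\delta,1+\delta]$. On this interval,
\[
\Phi(\theta)-\Phi\Big(\frac{\theta}{1+3\eps}\Big)\leq3\eps\theta\cdot p(\theta-\delta)^{p-1}\leq3p\eps\Big(2\Phi(\theta)+\frac1M\Big),
\]
because $\delta(\theta-\delta)^{p-1}\leq(\theta-\delta)^p+\delta^p$. The left side is zero for $\theta<\delta$ and non-increasing for $\theta\geq1+\delta$, so the final bound holds for all $\theta$. An induced path has at most two vertices in the clique $S_{t'}$, which gives $\sum_w\Ex\,\Phi(\theta_w)\leq2$. Hence $\mathcal E_3$ fails with probability at most $15p\eps$.

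\paragraph{Step 5: the prediction.}
We show that $|g_\omega(u,x)-\hat g(x)|\leq4\eps+\xi$ on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. This proves the lemma, since the expected error is then at most $5\eps+2\cdot17p\eps\leq\gamma$.

The bound is clear if $\hat g(x)$ is stored, and it follows from~\eqref{eq:over} if $\dist(u,x)\geq1$. Assume that neither holds. It suffices to prove that $\hat F(\tp(x))\leq\dist(u,x)+4\eps$ and that the rounded sketch uses the sign $\sigma(x,\prev(u,x))$.

\textbf{Case 1}: $x$ is a spine vertex. Put $h=\hi(x)$. Claim~\ref{clm:bypass} gives $F_h\leq\dist(u,x)+4\eps\leq2$, and $\hat F(\tp(x))=F_h$ by~\eqref{eq:exact}. For $\lo(x)\leq i\leq h$, the vertex $z_i$ lies in $R$, so it differs from $x$. For $\lo(x)\leq i<h$, both $z_i$ and $z_{i+1}$ lie in $Q_i$. Either they are equal, or $i$ is critical and $x$ is not mixed in $Q_i$. By (b), it follows that
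\[
\sigma(x,\prev(u,x))=\sigma(x,z_{\lo(x)})=\sigma(x,z_h).
\]
If $h$ is critical, $x$ is not mixed in $Q_h$, so $\sigma(x,\hat z)=\sigma(x,z_h)$. Otherwise $z_h$ minimizes $a$ on $S_h=\Par(x)$. By $\mathcal E_2$, every other $z\in\Par(x)$ has $\hat a(z)\geq a(z)>\hat a(z_h)+\xi$. So $\hat z=z_h$ even after rounding.

\textbf{Case 2}: $x$ is not a spine vertex. Let $z^*=\prev(u,x)$, and let $w$ be the last spine vertex on the geodesic. By (a), each vertex $v$ after $w$ on the geodesic is preceded by a member of $\Par(v)$. Two things follow. First, $w$ lies in a bag at or below $t'$, so $w\in S_{t'}$. Second, since nothing is stored off the spine,
\begin{equation}\label{eq:zstar}
\hat a(z^*)\leq a(z^*)+\err(w)=\dist(u,x)+\err(w).
\end{equation}
If $w\in R$ then $\err(w)=0$. Otherwise $F_{\lo(w)}<1$, so Claim~\ref{clm:bypass} and~\eqref{eq:exact} give
\[
\err(w)=F_{\hi(w)}-F_{\lo(w)}\leq2\eps\,\omega(w)\leq4\eps .
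\]
This proves the bound on $\hat F(\tp(x))$.

For the sign, we show that $\hat a(z)>\hat a(z^*)+\xi$ for every $z\in\Par(x)\setminus\{z^*\}$. We may assume $\hat a(z)$ is finite. Follow the minimizers in the recursion from $z$ until a spine vertex $w'$ is reached (possibly $w'=z$). Consider the walk that takes the geodesic from $u$ to $w'$, descends this chain to $z$, and steps to $x$. Its cost $C$ satisfies $C\geq a(z)$ and $\hat a(z)=C+\err(w')$.

If $w'=w$ or $w\in R$, then $\mathcal E_2$ and~\eqref{eq:zstar} give
\[
\hat a(z)\geq a(z)+\err(w)>a(z^*)+\xi+\err(w)\geq\hat a(z^*)+\xi .
\]
Otherwise the walk avoids $w$. Indeed, by (b) all its vertices before $w'$ are among the $z_i$, while $w$ is not, by Claim~\ref{clm:bypass}. Its vertices after $w'$ are not spine vertices. Now $\mathcal E_3$ and~\eqref{eq:zstar} give
\[
\hat a(z)\geq C>\dist(u,x)+3\eps\omega(w)\geq\hat a(z^*)+\eps\delta\geq\hat a(z^*)+\xi .
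\]
So $\hat z=z^*$ even after rounding.
\end{proof}

\subsection{Final bound on the dimension}

\begin{lemma}\label{lem:chordal}
For a suitable absolute constant $K_0$, every chordal signed graph $H$ with (G2) and (G3) satisfies $\sfat_\gamma(\Cc_H)\leq(K_0p/\gamma)^{p+4}M^{6/p}$ for all $\gamma\in(0,1]$.
\end{lemma}

\begin{proof}
Take a $\gamma$-shattered tree of depth $d\geq1$. Let $c_{u_s}$ be the concept for the branch $s$, and let $\hat g_s$ be the prediction of the sketch of $u_s$ from Lemma~\ref{lem:key}. For uniform $s\in\{\pm1\}^d$ we have $\Ex_s[s_k(\frac12-b_k(s))]=0$. Shattering therefore gives $\Ex_s\Ex_\omega\sum_ks_k\,g_\omega(u_s,x_k(s))\geq2\gamma d$, and so
\begin{equation}\label{eq:rad}
\Ex_\omega\Ex_s\sum_{k=1}^ds_k\,\hat g_s(x_k(s))\geq\gamma d .
\end{equation}

Fix $\omega$. A \emph{script} is a list of $n$ items. An item is either blank or consists of a time $k\in[d]$, one of the three kinds of entry, an address in $[(M+1)^\ell]$ and a value. At time $k$ the address selects a vertex of $\Anc_\ell(x_k)$, or its top for an entry of kind $\hat F$, and the item becomes a stored value. Invalid and repeated entries are ignored. The script predicts at $x_k$ using the sketch assembled up to and including time $k$. This prediction lies in $[-1,1]$ and depends only on $s_1,\ldots,s_{k-1}$.

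For every $s$, some script predicts $\hat g_s(x_k(s))$ at all times $k$ along $s$. By Lemma~\ref{lem:local}, it suffices to introduce each entry of the sketch at the first time it has an address. The number of possible items is at most $1+3d(M+1)^\ell(5/\xi+1)\leq de^{2\lambda}$. For a fixed script, the sum of $s_k$ times the prediction is a martingale with increments in $[-1,1]$. The maximal inequality for sub-Gaussian variables bounds the inner expectation in~\eqref{eq:rad} by $\sqrt{2dn(\ln d+2\lambda)}$. Hence $\gamma^2d\leq2n(\ln d+2\lambda)$, which implies
\[
d=O\big(n\gamma^{-2}(\lambda+\ln(n/\gamma))\big).
\]
Put $L_*=\ln(M/\eps)$. Then $\lambda=O(L_*/\delta)$, $n=O((2/\eps)^{p+1}\delta^{-2}L_*^2)$ and $\ln(n/\gamma)=O(pL_*)$. Since $\ln M\leq p/\delta$ and $\ln(1/\eps)\leq3\eps^{-1/3}$, we also have $L_*^3\leq64p^3\delta^{-3}/\eps$. Altogether,
\[
d=O\big(p^4\gamma^{-2}(80p/\gamma)^{p+2}\delta^{-6}\big)\leq(K_0p/\gamma)^{p+4}M^{6/p}.\qedhere
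\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
Let $d(\gamma)$ be the least integer exceeding the right side of~\eqref{eq:dimension}, and take
\[
N=4^{d(\gamma_0)+1}(\ell+1)W^\ell .
\]
We claim that, for $k\leq\ell$, two vertices $u,x$ are joined by at most $W^k$ induced paths with at most $k$ edges. This is clear if they are equal or adjacent. Otherwise, let $w\neq w'$ be the second vertices of two such paths. The remainders of the two paths form a walk from $w$ to $w'$ with at most $2k-2$ edges, whose interior avoids $u$ and its neighbours. If $w,w'$ were not adjacent, a shortest such walk together with $u$ would be a hole of length at most $2k\leq N$. So the second vertices form a clique, and the claim follows by induction on $k$.

Suppose $\Cc_G$ $\gamma$-shatters a tree of depth $d(\gamma)$, for some $\gamma\geq\gamma_0$. Its points and concepts are indexed by a set $V_0$ of at most $2^{d(\gamma_0)+1}$ vertices. Let $H$ be the subgraph induced by $V_0$ and all induced paths with at most $\ell$ edges between members of $V_0$. By the claim, $H$ has at most $N$ vertices, so it is chordal. A geodesic of cost less than $1$ has fewer than $1/\delta+1\leq\ell$ edges. Thus $g_\omega(u,x)$ is the same in $G$ and in $H$ for all $u,x\in V_0$. So $\Cc_H$ shatters the same tree, contradicting Lemma~\ref{lem:chordal}.
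\end{proof}

\section{Online learning does not imply stability at polynomial cost}
In this section we build a tame graph whose class is hard to learn stably. This proves our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $K\geq1$ such that, for all integers $p,m\geq1$ and all $\gamma_0\in(0,1]$, some finite class $\Cc$ on a finite domain has the following properties.
\begin{enumerate}[(i)]
\item $\sfat_\gamma(\Cc)\leq(Kp/\gamma)^{p+4}m^{6/p}$ for all $\gamma\in[\gamma_0,1]$.
\item Every $(T,\eta,\frac18,\frac1{10})$-stable learner for $\Cc$ satisfies $T+\ln(1/\eta)\geq m/1600-4$.
\end{enumerate}
\end{theorem}

The proof has three parts. We first show how to glue tame graphs so that a small clique does not reveal which piece it came from. We then describe the pieces. Finally we analyze an arbitrary learner.

\subsection{Gluing tame graphs}
An \emph{embedding} of signed graphs is a sign-preserving isomorphism onto an induced subgraph.

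\begin{lemma}[Gluing]\label{lem:glue}
Let $N\geq4$, and let $\mathcal P$ be a finite family of $(M,N)$-tame signed graphs with no clique larger than $W$. There is an $(M,N)$-tame signed graph $G$ with no clique larger than $W$, and a random embedding $\varphi_P$ of each $P\in\mathcal P$ into $G$, with the following property. Let $(v_1,\ldots,v_k)$ and $(v'_1,\ldots,v'_k)$ be ordered cliques of $P$ and $P'$, with $k\leq M$ and $\sigma(v_i,v_j)=\sigma(v'_i,v'_j)$ for all $i\neq j$. Then $(\varphi_P(v_i))_{i\leq k}$ and $(\varphi_{P'}(v'_i))_{i\leq k}$ have the same distribution.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Kneser graph on the $q$-element subsets of $[n]$, in which disjoint sets are adjacent. For suitable $q$ and $n$, each $P\in\mathcal P$ is an induced subgraph of $\Lambda$: represent a vertex by the set of non-edges at it, padded with at least one private element. Fix one such copy of each $P$. The group $\mathrm{Sym}(n)$ acts on $\Lambda$ by automorphisms, and it is transitive on ordered $k$-cliques for each $k$.

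Let $\Theta=\mathcal P\times\mathrm{Sym}(n)$. Each $\theta=(P,\pi)$ gives an induced subgraph $\Lambda_\theta=\pi(P)$ of $\Lambda$, which inherits the signs of $P$. Let $E$ be the set of pairs $e=(C_e,\{\theta,\theta'\})$ such that $\theta\neq\theta'$ and $C_e$ is a non-empty clique of size at most $M$ that lies in both $\Lambda_\theta$ and $\Lambda_{\theta'}$ and carries the same signs in both. Assign to $e$ the transposition of $\theta$ and $\theta'$, and let $\Gamma$ be the group from Theorem~\ref{thm:otto}. It acts freely on $\Omega=\Theta\times\Gamma$ by $(\theta,g)h=(\theta h,gh)$.

\paragraph{The graph.}
For a vertex $i$ of $\Lambda$, let $E_i=\{e:i\in C_e\}$. For $o\in\Omega$, put
\[
[i,o]=(i,\,o\,\Gamma_{E_i}),\qquad\mathsf{cell}(o)=\{[i,o]:i\in\Lambda\}.
\]
Let $Y$ be the graph on all pairs $[i,o]$ in which two distinct vertices are adjacent if they share a cell, that is, if their second coordinates intersect. Each orbit of $\Gamma$ on $\Omega$ is a copy of $\Gamma$ in which these second coordinates are cosets. By Lemma~\ref{lem:cosets}, every clique of $Y$ lies in a cell, and $Y$ has no hole of length at most $N$.

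The vertices of $G$ are the pairs $[i,(\theta,g)]$ with $i\in\Lambda_\theta$. For each $o=(\theta,g)$ and each edge $ij$ of $\Lambda_\theta$, join $[i,o]$ and $[j,o]$, with the signs of $ij$ in $\Lambda_\theta$. These definitions do not depend on representatives. Indeed, generators in $E_i$ preserve the statement ``$i\in\Lambda_\theta$''. Two representatives of an edge differ by an element of $\Gamma_{E_i}\cap\Gamma_{E_j}=\Gamma_{E_i\cap E_j}$, and generators in $E_i\cap E_j$ preserve the signs of $ij$. Since $\Lambda_\theta$ is induced in $\Lambda$, the map $i\mapsto[i,o]$ is an embedding of $\Lambda_\theta$ onto $V(G)\cap\mathsf{cell}(o)$.

\paragraph{Tameness.}
Suppose the cells of $o\neq o'$ meet, and let $C=\{i:[i,o]=[i,o']\}$. Then $o'=oh$ for a unique $h\neq1$, and $h\in\Gamma_{E_i}$ for all $i\in C$. By Lemma~\ref{lem:cosets}(i), some generator $e$ lies in all these sets $E_i$, so $C\subseteq C_e$. Thus:
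\begin{itemize}
\item[$(\dagger)$] The vertices of $G$ that lie in the cells of two distinct elements of $\Omega$ form a clique of $G$ of size at most $M$.
\end{itemize}
Every clique of $G$ lies in a cell, hence in a copy of some $P$. This gives (G3) and the bound $W$.

For (G1), let $Z$ be the vertex set of a hole of $G$ of length at most $N$. It lies in no cell, since the members of $\mathcal P$ are tame. So $Y[Z]$ is chordal but not complete. Take two adjacent bags of a clique tree of $Y[Z]$. They lie in different cells, since their union is not a clique. By $(\dagger)$ their intersection is a clique of $G$, and its removal disconnects $Y[Z]$, hence also $G[Z]$. This is a contradiction, because removing a clique does not disconnect a hole.

For (G2), let $Q$ be the set of common neighbours of two non-adjacent vertices $x,x'$. By (G1) it is a clique. If $Q\cup\{x\}$ and $Q\cup\{x'\}$ lie in the same cell, apply (G2) in $\mathcal P$. Otherwise apply $(\dagger)$.

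\paragraph{The embeddings.}
Let $\varphi_P(v)=[\pi(v),((P,\pi),g)]$, where $\pi\in\mathrm{Sym}(n)$ and $g\in\Gamma$ are independent and uniform. Given two cliques as in the statement, transitivity lets us couple uniform permutations $\pi,\pi'$ so that $\pi(v_i)=\pi'(v'_i)$ for all $i$. Let $C$ be the common image, $\theta=(P,\pi)$ and $\theta'=(P',\pi')$. If $\theta=\theta'$, put $g'=g$. Otherwise $e=(C,\{\theta,\theta'\})$ belongs to $E$, and we put $g'=ge$, so that $(\theta',g')=(\theta,g)e$. In both cases $g'$ is uniform and independent of $\pi'$, and the two embedded cliques coincide.
\end{proof}

\subsection{The pieces}
We need a sampler of large girth, which the usual deletion argument provides. We call $\{i\}\times[m]$ the $i$-th \emph{row} of $[n]\times[m]$.

\begin{lemma}\label{lem:sampler}
For all $m\geq1$, $N\geq4$ and $\beta\in(0,1)$, there are $n,n',\Delta\geq1$ and $\Delta$-element sets $Z_1,\ldots,Z_{n'}\subseteq[n]\times[m]$ such that:
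\begin{enumerate}[(i)]
\item each $Z_j$ meets each row at most once, and the bipartite graph joining each $j$ to the rows met by $Z_j$ has no cycle of length at most $N$;
\item for every subset of $[n]\times[m]$ of density at most $1/4$, at most $\beta n'$ of the sets $Z_j$ have more than $\Delta/3$ elements in it.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Delta$ with $e^{-\Delta/72}\leq\beta/8$, and put $b=\lceil32m/\beta^2\rceil$. Draw $bn$ tuples, each of $\Delta$ independent uniform points. Fix a subset of density at most $1/4$. By Hoeffding's inequality, a given tuple has more than $\Delta/3$ points in it with probability at most $\beta/8$. By the same inequality, this happens for more than a $\beta/4$ fraction of the tuples with probability at most $e^{-bn\beta^2/32}\leq e^{-nm}$. There are at most $2^{nm}$ subsets, so with probability tending to $1$ as $n\to\infty$ the fraction is at most $\beta/4$ for all of them.

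Consider the multigraph between tuples and rows with one edge per point, and count parallel edges as cycles of length $2$. The expected number of cycles of length $2k$ is at most $(b\Delta^2)^k$, which does not depend on $n$. For large $n$ we can therefore destroy all cycles of length at most $N$ by deleting fewer than half of the tuples. The remaining tuples satisfy (i) and (ii).
\end{proof}

Now fix $p,m,\gamma_0$, and put
\[
M=4m+1,\qquad\beta=e^{-m/800},\qquad W=\lceil8m^2/\beta\rceil+1 .
\]
Let $N$ be given by Theorem~\ref{thm:dimension}, and then take $Z_1,\ldots,Z_{n'}$ from Lemma~\ref{lem:sampler}. The family $\mathcal P$ contains the following two signed graphs for every labelling $y$ of their vertices by $\pm1$.

\begin{itemize}
\item \textbf{The large clique.} This is the complete graph on $W$ vertices, with $\sigma(v,w)=y(v)$.
\item \textbf{The gadget.} Its vertex set is the disjoint union of ordered sets $B,B_1,\ldots,B_{n'}$ of size $2m$ and the rows $X_1,\ldots,X_n$ of $[n]\times[m]$. Its edges are the pairs that lie inside one of the sets
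\begin{equation}\label{eq:cliques}
B\cup X_i\quad(i\in[n]),\qquad B\cup B_j\cup\{x\}\quad(j\in[n'],\ x\in Z_j).
\end{equation}
The signs are $\sigma(v,w)=y(v)$, except that $\sigma(x,w)=-y(x)$ for $x\in Z_j$ and $w\in B_j$.
\end{itemize}

The large clique is clearly tame. In the gadget, every clique lies in one of the sets~\eqref{eq:cliques}, because $Z_j$ meets each row at most once. So cliques have size at most $M\leq W$, and (G3) holds because only the vertex $x$ in~\eqref{eq:cliques} can be mixed. A hole avoids $B$, whose vertices are adjacent to everything. It has at most one vertex in each $B_j$, since these vertices have equal closed neighbourhoods. It meets each row in at most two vertices, which are consecutive. Contracting these pairs turns the hole into a cycle of the bipartite graph in Lemma~\ref{lem:sampler}(i). This proves (G1). By (G1), the common neighbours of two non-adjacent vertices form a clique, which gives (G2).

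Let $G$ be the graph from Lemma~\ref{lem:glue}, and let $\Cc=\Cc_G$. Since $M\leq5m$, Theorem~\ref{thm:dimension} gives part (i) of Theorem~\ref{thm:main}.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\A$ be a $(T,\eta,\frac18,\frac1{10})$-stable learner for $\Cc$. We may assume $T\leq m$. For $y\in\{\pm1\}$, we write $(x,y)$ for the example with label $(1+y)/2$. A hypothesis $h$ \emph{fits} $(x,y)$ if $|h(x)-(1+y)/2|\leq1/4$, and \emph{misses} it otherwise.

A \emph{block} is a sequence of $2m$ examples. Its hypothesis is the output of $\A$ on its first $T$ examples, using an independent random seed attached to the block. A block \emph{passes} if its hypothesis misses at most $3m/20$ of its last $m$ examples.

To \emph{draw a piece}, choose a uniformly random labelling $y$, apply the random embedding $\varphi$ of the resulting signed graph, and turn each vertex $v$ into the example $(\varphi(v),y(v))$. Lemma~\ref{lem:glue} has two consequences.
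\begin{itemize}
\item For $k\leq M$, all ordered $k$-cliques on which $\sigma(v,w)=y(v)$, in either piece, yield the same distribution $\nu_k$ of $k$ examples. In particular, $\nu_k$ is invariant under permutations.
\item All triples $(B,B_j,x)$ with $x\in Z_j$ yield the same distribution $\nu^*$ of triples $(\mathbf B,\mathbf B',(x,y))$. The marginal of $(\mathbf B,\mathbf B')$ is $\nu_{4m}$, and $\nu^*$ is invariant under
\begin{equation}\label{eq:symmetry}
(\mathbf B,\mathbf B',(x,y))\mapsto(\mathbf B',\mathbf B,(x,-y)).
\end{equation}
\end{itemize}
Draw a triple from $\nu^*$, and let $h,h'$ be the hypotheses of $\mathbf B,\mathbf B'$. Let $\mathcal G$ be the event that both blocks pass and $\|h-h'\|_\infty\leq1/4$. We bound its probability from both sides.

\paragraph{Stability gives a lower bound.}
Draw the large clique and fix one of its vertices $u$. Let $D$ be uniform on the images of the other $W-1$ vertices. By~\eqref{eq:adjacent}, their labels are those of the concept $c_{\varphi(u)}$. Let $f$ be the function promised by stability, and sample a block from $D$. With probability at least $\eta$, its hypothesis is within $1/8$ of $f$. Such a hypothesis misses a fresh example with probability at most $1/10$, so the block then passes with probability at least $1/3$, by Markov's inequality. Two independent blocks therefore satisfy $\mathcal G$ with probability at least $\eta^2/9$. Their $4m$ vertices are distinct except with probability $8m^2/(W-1)\leq\beta$. Conditioned on distinctness, and averaged over the draw of the clique, they have distribution $\nu_{4m}$. Hence
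\begin{equation}\label{eq:lower}
\Pr[\mathcal G]\geq\eta^2/9-\beta .
\end{equation}

\paragraph{The gadget gives an upper bound.}
Condition on the two blocks and their seeds. Let $\rho$ be the conditional probability that $h$ misses $(x,y)$, and let $\rho'$ be the conditional probability that $h'$ misses $(x,-y)$. If neither misses, then $|h(x)-h'(x)|\geq1/2$. So $\rho+\rho'\geq1$ on $\mathcal G$. Let $\mathcal F$ be the event that $\mathbf B$ passes and $\rho\geq1/2$. It is determined by the two blocks and the seed of $\mathbf B$. By the symmetry~\eqref{eq:symmetry},
\begin{equation}\label{eq:twice}
\Pr[\mathcal G]\leq2\Pr[\mathcal F].
\end{equation}

To bound $\Pr[\mathcal F]$, draw the whole gadget, and let $h$ be the hypothesis of the block $B$. For each $i$, the examples of $B\cup X_i$ have distribution $\nu_{3m}$. Pair the last $m$ examples of $B$ with those of $X_i$, and swap each pair independently with probability $1/2$. This changes neither the distribution nor $h$. By Hoeffding's inequality for the swaps,
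\[
\Pr\big[B\text{ passes and $h$ misses more than $m/5$ examples of }X_i\big]\leq e^{-(m/20)^2/(2m)}=\beta .
\]
By Markov's inequality, with probability at least $1-20\beta$ this event holds for at most $n/20$ rows. In that case, if $B$ passes, $h$ misses at most a $\frac15+\frac1{20}=\frac14$ fraction of $[n]\times[m]$. Let $\phi_j$ be the fraction of $Z_j$ that $h$ misses. Lemma~\ref{lem:sampler}(ii) gives
\[
\frac1{n'}\sum_j\Pr\big[B\text{ passes and }\phi_j>1/3\big]\leq21\beta .
\]
Let $\mathcal F_j$ be the event $\mathcal F$ for the pair $(B,B_j)$, so that $\Pr[\mathcal F_j]=\Pr[\mathcal F]$. For each $x\in Z_j$ the triple $(B,B_j,x)$ has distribution $\nu^*$. Hence $\Pr[\mathcal F_j\text{ and $h$ misses }x]\geq\Pr[\mathcal F]/2$. Averaging over $x$ and $j$,
\[
\frac{\Pr[\mathcal F]}2\leq\frac1{n'}\sum_j\Ex\big[\mathbf 1_{\mathcal F_j}\,\phi_j\big]\leq\frac{\Pr[\mathcal F]}3+21\beta .
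\]
Thus $\Pr[\mathcal F]\leq126\beta$. Together with~\eqref{eq:lower} and~\eqref{eq:twice}, this gives $\eta^2\leq2277\,e^{-m/800}$, and so $\ln(1/\eta)\geq m/1600-4$.
\end{proof}

\section{Small dimension at a fine scale implies stability}
In this section we prove the complementary upper bound. Like the learner of~\cite{AQS21}, ours tolerates imprecise labels.

\begin{theorem}\label{thm:upper}
Let $\zeta,\alpha,\beta\in(0,1/2]$, let $\Cc$ be a countable class, and let $d\geq\max\{1,\sfat_\zeta(\Cc)\}$. Put $\tau=\alpha\zeta^2/(270d)$. There is a deterministic learner $\A$ that uses
\[
T=O\Big(\frac{\fat_{c_2\tau}(\Cc)\ln(1/\tau)+\ln(1/\beta)}{\tau^2}\Big)
\]
examples and has the following property. Suppose the examples $(x,y)\in\X\times[0,1]$ are independent and identically distributed, with $x\sim D$ and $|y-c^*(x)|\leq\zeta$ for a fixed $c^*\in\Cc$. Then there is an $f$, depending only on their distribution, with
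\[
\Pr\big[\|\A(S)-f\|_\infty\leq\zeta\big]\geq1-\beta\qquad\text{and}\qquad\Loss_D(f,c^*,7\zeta)\leq\alpha .
\]
\end{theorem}

\begin{proof}
A \emph{tree for $V\subseteq\Cc$} is a finite binary tree, not necessarily balanced, in which each internal node has two children and carries a pair $(x,b)$, and each leaf carries a concept from $V$. We require $c(x)\leq b-\zeta$ for the concepts below the left child and $c(x)\geq b+\zeta$ for those below the right child.

If the concepts at the leaves have $\sfat_\zeta$ at most $k$, then
\begin{equation}\label{eq:leaves}
\sum_{\text{leaves}}0.9^{\,\mathrm{depth}}\leq9^k .
\end{equation}
This follows by induction on the tree. Unless the tree is a single leaf, one side of the root has dimension at most $k-1$, and $0.9\,(9^k+9^{k-1})=9^k$.

\paragraph{The learner.}
Put $\kappa=27d/(\alpha\zeta)$. For $L:\Cc\to[0,1]$, the \emph{weight} of a tree is the sum of $0.9^{\,\mathrm{depth}}e^{-\kappa L(c)}$ over its leaves $c$. Let $\Psi_L(V)$ be the supremum of the weights of the trees for $V$, with $\Psi_L(\emptyset)=0$. Let $\psi$ be the function that is $0$ below $0.6$, $1$ above $0.8$, and linear in between. Define
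\[
\Cc_{x,y}=\{c\in\Cc:|c(x)-y|\leq2\zeta\},\qquad r_L(x,y)=\frac{\Psi_L(\Cc_{x,y})}{\Psi_L(\Cc)},\qquad f_L(x)=\sup_{y\in[0,1]}y\,\psi(r_L(x,y)).
\]
Now let $L(c)=\Ex\,(|c(x)-y|-\zeta)_+$, and let $\hat L$ be its empirical version. The learner outputs $f_{\hat L}$, and we take $f=f_L$.

\paragraph{Stability.}
By Lemma~\ref{lem:uc}, $\|\hat L-L\|_\infty\leq\tau$ with probability at least $1-\beta$. In that case $r_{\hat L}$ and $r_L$ agree up to a factor $e^{2\kappa\tau}$. Both lie in $[0,1]$, so they differ by at most $2\kappa\tau=\zeta/5$. Since $\psi$ is $5$-Lipschitz, $\|f_{\hat L}-f_L\|_\infty\leq\zeta$.

\paragraph{Accuracy.}
Since $L(c^*)=0$, we have $\Psi_L(\Cc)\geq1$. Take a tree of weight at least $0.9\,\Psi_L(\Cc)$, and draw a leaf $c$ with probability proportional to its contribution to the weight. By~\eqref{eq:leaves}, $\Ex_c\,e^{\kappa L(c)}\leq9^d/0.9\leq e^{3d}$. Jensen's inequality gives $\Ex_cL(c)\leq3d/\kappa=\alpha\zeta/9$. Also, $L(c)\geq\zeta\Pr_{(x,y)}[c\notin\Cc_{x,y}]$. So with probability at least $1-\alpha$, the example $(x,y)$ satisfies $\Pr_c[c\notin\Cc_{x,y}]\leq1/9$.

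Fix such an example. Delete the leaves outside $\Cc_{x,y}$, remove the subtrees left without such a leaf, and suppress nodes with one child. No depth increases, so we obtain a tree for $\Cc_{x,y}$ with at least $8/9$ of the weight. Hence $r_L(x,y)\geq0.8$ and $f(x)\geq y$.

If $y'\geq y+6\zeta$, trees for $\Cc_{x,y}$ and $\Cc_{x,y'}$ can be joined under a root $(x,y+3\zeta)$. Hence $r_L(x,y)+r_L(x,y')\leq10/9$, and $\psi(r_L(x,y'))=0$. So $f(x)\leq y+6\zeta$, and therefore $|f(x)-c^*(x)|\leq7\zeta$.
\end{proof}

Taking $\zeta=1/56$, $\alpha=1/10$ and $\beta=0.01$ gives Result~\ref{res:upper}.

\section{Applications}

\subsection{The cost of stability at a single scale}

\begin{corollary}\label{cor:single}
There is an absolute constant $c_0>0$ such that, for all $\zeta\in(0,1/2]$ and $d\geq\zeta^{-1/c_0}$, some finite class $\Cc$ on a finite domain has $\sfat_\zeta(\Cc)\leq d$ while every $(T,\eta,\frac18,\frac1{10})$-stable learner for $\Cc$ satisfies
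\[
T+\ln(1/\eta)\geq d^{\,c_0\ln d/\ln(\zeta^{-1}\ln d)}.
\]
\end{corollary}

\begin{proof}
Put $b=\ln(K\zeta^{-1}\ln d)$, and apply Theorem~\ref{thm:main} with
\[
p=\Big\lfloor\frac{\ln d}{10b}\Big\rfloor,\qquad m=\lfloor d^{p/12}\rfloor,\qquad\gamma_0=\zeta .
\]
We have $\ln(1/\zeta)\leq c_0\ln d$ and $d\geq2^{1/c_0}$. So $24\leq p\leq\ln d$ if $c_0$ is small. Then $(Kp/\zeta)^{p+4}\leq e^{5pb}\leq\sqrt d$ and $m^{6/p}\leq\sqrt d$, which gives $\sfat_\zeta(\Cc)\leq d$. The cost is at least $m/1600-4\geq d^{p/24}$, and $p/24\geq\ln d/(480b)$. This is the stated bound if $c_0$ is small enough.
\end{proof}

The bound also applies to learners that output a list. Suppose that, with probability $\eta$, a list of $k$ hypotheses contains one within $1/8$ of $f$. A uniformly random member of the list is then a stable learner with success probability $\eta/k$. So the list guarantee of~\cite{GGKM21}, with $\mathrm{poly}(d)$ examples and lists of size $2^{\mathrm{poly}(d)}$, has no analogue for real-valued classes with radius $1/8$ and loss $1/10$, at any fixed scale.

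\subsection{Classes of polynomial growth}

\begin{corollary}\label{cor:growth}
There is an absolute constant $K'$ such that the following holds for every integer $q\geq5$ and every $d\geq(K'q)^{2q}$. Consider the countable classes with $\sfat_\gamma(\Cc)\leq d\gamma^{-q}$ for all $\gamma\in[d^{-2},1]$.
\begin{enumerate}[(i)]
\item Each of them has a $(T,0.99,\frac18,\frac1{10})$-stable learner with $T\leq d^{2q+6}$.
\item For one of them, every $(T,\eta,\frac18,\frac1{10})$-stable learner has $T+\ln(1/\eta)\geq d^{q/120}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:upper} with $\zeta=1/56$, $\alpha=1/10$, $\beta=0.01$ and the dimension bound $56^qd$. If $K'$ is large, both $\tau$ and $c_2\tau$ are at least $d^{-2}$. Hence $T=O(d^{2q+1}\cdot d^4\ln d)\leq d^{2q+6}$.

For (ii), apply Theorem~\ref{thm:main} with $p=q-4$, $m=\lfloor d^{p/12}\rfloor$ and $\gamma_0=d^{-2}$. The dimension at scale $\gamma$ is at most $(Kq)^q\sqrt d\,\gamma^{-q}\leq d\gamma^{-q}$. If $K'$ is large, the cost is at least $m/1600-4\geq d^{p/24}\geq d^{q/120}$.
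\end{proof}

\subsection{Implications for quantum learning}
A quantum-stable learner~\cite{AQS21} receives examples $(E,\Tr(E\rho))$, with $E$ drawn from a set $\mathcal M$ of measurements, and outputs a state. Distances between states are measured by $\sup_{E\in\mathcal M}|\Tr(E(\rho-\rho'))|$, and the dimension of a class of states is that of the functions $E\mapsto\Tr(E\rho)$ on $\mathcal M$.

\begin{corollary}
The classes in Theorem~\ref{thm:main} and Corollary~\ref{cor:single} can be taken to be classes of pure product states, with $\mathcal M$ the set of single-qubit Pauli-$Z$ measurements and the dimension taken relative to $\mathcal M$. The lower bounds hold for quantum-stable learners that may output arbitrary states.
\end{corollary}

\begin{proof}
Use one qubit for each $x\in\X$, and put
\[
|\psi_c\rangle=\bigotimes_{x\in\X}\Big(\sqrt{c(x)}\,|0\rangle+\sqrt{1-c(x)}\,|1\rangle\Big),\qquad E_x=\frac{I+Z_x}2 .
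\]
Then $\langle\psi_c|E_x|\psi_c\rangle=c(x)$. Replacing each output state $\rho$, and the centre of the ball, by the function $x\mapsto\Tr(E_x\rho)$ turns a quantum-stable learner into a stable learner for $\Cc$ with the same parameters.
\end{proof}

Trace distance dominates the distance on $\mathcal M$, so the same bounds hold for learners that are stable in trace distance.

\begin{thebibliography}{GGKM21}

\bibitem[Aar07]{Aar07}
S.~Aaronson. The learnability of quantum states. \emph{Proceedings of the Royal Society A}, 463, 2007.

\bibitem[ACH$^+$18]{ACH18}
S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale and A.~Nayak. Online learning of quantum states. In \emph{NeurIPS}, 2018.

\bibitem[AQS21]{AQS21}
S.~Arunachalam, Y.~Quek and J.~Smolin. Private learning implies quantum stability. arXiv:2102.07171, 2021.

\bibitem[BLM20]{BLM20}
M.~Bun, R.~Livni and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

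\bibitem[BPS09]{BPS09}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Coh97]{Coh97}
E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences}, 55(3), 1997.

\bibitem[FHMM23]{FHMM23}
Y.~Filmus, S.~Hanneke, I.~Mehalel and S.~Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In \emph{COLT}, 2023.

\bibitem[Gav74]{Gav74}
F.~Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. \emph{Journal of Combinatorial Theory, Series B}, 16(1), 1974.

\bibitem[GGKM21]{GGKM21}
B.~Ghazi, N.~Golowich, R.~Kumar and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem[Gol21]{Gol21}
N.~Golowich. Differentially private nonparametric regression under a growth condition. In \emph{COLT}, 2021. arXiv:2111.12786.

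\bibitem[HIY25]{HIY25}
M.~Hopkins, R.~Impagliazzo and C.~Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

\bibitem[HM25]{HM25}
M.~Hopkins and S.~Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

\bibitem[JKT20]{JKT20}
Y.~H.~Jung, B.~Kim and A.~Tewari. On the equivalence between online and private learnability beyond binary classification. In \emph{NeurIPS}, 2020.

\bibitem[Lit88]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[MSY26]{MSY26}
S.~Moran, A.~Shlimovich and C.~Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

\bibitem[MV03]{MV03}
S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Inventiones Mathematicae}, 152, 2003.

\bibitem[MVV87]{MVV87}
K.~Mulmuley, U.~Vazirani and V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

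\bibitem[Ott12]{Ott12}
M.~Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{Journal of the ACM}, 59(1), 2012.

\bibitem[Ott18]{Ott18}
M.~Otto. Acyclicity in finite groups and groupoids. arXiv:1806.08664, Sections 2--5.

\bibitem[RST15]{RST15}
A.~Rakhlin, K.~Sridharan and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.

\end{thebibliography}
\end{document}
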